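\documentclass[envcountsect,envcountsame,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NF}{\mathcal{N}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\aeq}{=_{\downarrow}}

\title{On Asymmetric Unification for Abelian Groups with Commuting Homomorphisms: A Classification modulo $ACh$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymmetric Unification with Commuting Homomorphisms}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Asymmetric unification solves equations modulo a theory while keeping their right-hand sides irreducible. It depends on how the theory is decomposed into rewrite rules and axioms. Lynch et al.\ gave an automata-based decision procedure for xor with one homomorphism, with the axioms $ACh$, and asked whether it extends to Abelian groups. We consider all theories of Abelian groups with finitely many commuting homomorphisms and arbitrary further identities. Our decompositions have finitely many rules, and their axioms are $AC$ together with the distributivity and commutation of all unary symbols. We show that the Krull dimension of the theory's ring of operators determines what is possible. In dimension two or more, asymmetric unification is undecidable for \emph{every} such decomposition. In dimension at most one, after the inverse and one more definable homomorphism are given names, there is a decomposition for which it is NP-complete or PSPACE-complete, even with free function symbols. The matching lower bound holds for every decomposition. The additional homomorphism cannot be avoided in general.
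\end{abstract}

\section{Introduction}

We study which theories of homomorphisms over an Abelian group admit a decision procedure for asymmetric unification. The problem comes from symbolic protocol analysis~\cite{asym}. There an equational theory is presented as $R \uplus \Delta$, with rules $R$ that are convergent modulo axioms $\Delta$, and the search space is pruned by requiring certain terms to stay in normal form. An equation $s \aeq t$ therefore asks for a unifier of $s$ and $t$ under which $t$ is irreducible.

The generic tool for such problems is variant unification~\cite{variant}. It needs the finite variant property, which fails for a homomorphism over an Abelian group~\cite{fvp}. For xor with one homomorphism, $ACUNh$, automata can be used instead. Ravishankar, Gero and Narendran~\cite{rgn} did so for $\Delta = AC$. Lynch, Marshall, Meadows, Narendran and Ravishankar~\cite{source} did so for $\Delta = ACh$, although $ACh$-unification is undecidable~\cite{narendran}. They left open the complexity of their problem and the decidability of the same problem for Abelian groups, $AGh$. They also hoped that an answer would lead to more general results. Symmetric unification gives no hint of where the boundary lies, since it is decidable for Abelian groups with any number of commuting homomorphisms~\cite{baader,nutt}.

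In this paper we find the boundary for all theories of Abelian groups with finitely many commuting homomorphisms, subject to any further identities. We keep $\Delta = ACh$, counting the inverse as a homomorphism and including the commutation laws. A negative result for one rewrite system would say little about a theory, because a tool designer may choose other rules or introduce auxiliary homomorphisms. We therefore allow every finite convergent $R$ and every extension by defined homomorphisms.

The answer depends only on the commutative ring $A$ that the homomorphisms generate. \emph{Some choice makes asymmetric unification decidable if and only if $A$ has Krull dimension at most one.} For the best choice the problem is NP-complete if the additive group of $A$ is finitely generated, and PSPACE-complete otherwise. Thus $ACUNh$ and $AGh$ differ because $\FF_2[h]$ has dimension one and $\ZZ[h]$ has dimension two. Among theories with one homomorphism besides the inverse, $AGh$ is the only one on the undecidable side.

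The decision procedure rests on finding a definable homomorphism that can act as the successor function of an automaton. It must be large at certain non-archimedean places, so that terms become words, and small at all archimedean places, so that carries stay bounded. Some such step is necessary: we give an xor theory of dimension one for which every decomposition over its own signature is undecidable. The lower bounds rest on a description of the normal forms of an arbitrary decomposition. In dimension two or more they must contain either a grid or the powers of a transcendental element. In the second case we adapt encodings of arithmetic due to Narendran~\cite{narendran} and Dong~\cite{dong}.

\subsection{Outline}
Section~\ref{sec:prelim} gives the definitions and states the main theorem. Section~\ref{sec:dec} constructs the decomposition and the automata in dimension at most one. Section~\ref{sec:free} adds constants and free function symbols. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} discusses what remains open. The convergence proof is in Appendix~\ref{app:conv}.

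\section{Preliminaries}\label{sec:prelim}

Notation for unification and rewriting follows~\cite{handbook,source}. Let $H$ be a finite set of unary symbols and $\Sigma_H = \{+,0\} \cup H$. Throughout, $ACh$ consists of the associativity and commutativity of $+$ and the identities
\[
h(x+y) \approx h(x)+h(y), \qquad g(h(x)) \approx h(g(x)) \qquad (g,h \in H).
\]
Let $\NN[H]$ be the polynomials in the commuting indeterminates $H$ with natural coefficients. We write $p \le q$ if the inequality holds for each coefficient. For $p \in \NN[H]$ the term $p \cdot t$ is obtained by reading monomials as compositions. For instance, $(2+gh)\cdot t$ is $t+t+g(h(t))$, and $0 \cdot t$ is $0$.

An \emph{atom} is a variable, a free constant, or a term rooted by a free function symbol, taken modulo $ACh$. Modulo $ACh$, every term is uniquely a nonempty sum $\sum_\alpha p_\alpha \cdot \alpha$, where the $p_\alpha \in \NN[H]$ are nonzero and the $\alpha$ are distinct atoms or the symbol $0$. We call $p_\alpha$ the \emph{coefficient} of $\alpha$. An atom that is absent has coefficient zero.

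\begin{definition}
A \emph{module theory} is a nontrivial equational theory $E$ over $\Sigma_H$ that contains $ACh$, $x+0 \approx x$, $h(0) \approx 0$ for all $h \in H$, and $x + p \cdot x \approx 0$ for some $p \in \NN[H]$. Its \emph{ring} $A$ is the quotient of $\NN[H]$ that identifies $p$ and $q$ when $p \cdot x =_E q \cdot x$. A \emph{definitional extension} of $E$ adds finitely many unary symbols $g$, each with an identity $g(x) \approx p_g \cdot x$, where $p_g \in \NN[H]$.
\end{definition}

The ring $A$ is a nonzero finitely generated commutative ring, and every such ring occurs. The models of $E$ are the $A$-modules, and terms modulo $E$ form the free $A$-module on the $E$-classes of atoms~\cite{nutt}. A definitional extension is again a module theory with the same ring.

The \emph{Krull dimension} $\dim A$ is the largest $n$ for which there are prime ideals $\pp_0 \subsetneq \dots \subsetneq \pp_n$. We use the following standard facts about a finitely generated domain $D$~\cite{am,matsumura}. Its dimension is the transcendence degree of its fraction field over the prime field, plus one if the characteristic is zero. Its quotients by maximal ideals are finite. Its integral closure is a finitely generated $D$-module.

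\begin{example}
Xor has the ring $\FF_2$, of dimension zero. Abelian groups and $ACUNh$ have the rings $\ZZ$ and $\FF_2[h]$, of dimension one. The theory $AGh$, with $H=\{-,h\}$, and xor with two commuting homomorphisms have the rings $\ZZ[h]$ and $\FF_2[g,h]$, of dimension two.
\end{example}

\begin{definition}\label{def:decomp}
A \emph{decomposition} of $E$ is a finite set $R$ of rules over $\Sigma_H$ such that $R \cup ACh$ axiomatizes $E$, the relation $\to_{R/ACh}$ terminates, and any two $E$-equal terms that are $\to_{R,ACh}$-irreducible are $ACh$-equal.
\end{definition}

This is convergence modulo $ACh$ as in~\cite{source}. The two rewrite relations have the same irreducible terms. Indeed, if $t$ is $\to_{R,ACh}$-irreducible and $t \to_{R/ACh} t'$, then normalizing $t'$ leads back to the class of $t$, which contradicts termination. So irreducibility is invariant under $ACh$.

\begin{definition}[Asymmetric Unification]
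A problem is a finite set of equations $s_i \aeq t_i$ with each $t_i$ in normal form. An \emph{asymmetric unifier} is a substitution $\sigma$ such that, for all $i$, $s_i\sigma =_E t_i\sigma$ and $t_i\sigma$ is irreducible. Problems \emph{with constants} may use free constants, and \emph{general} problems may use any free function symbols.
\end{definition}

The theory and the decomposition are fixed, and the question is whether the given problem has an asymmetric unifier. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $E$ be a module theory with ring $A$.
\begin{enumerate}
\item If $\dim A \le 1$, then some definitional extension of $E$, by at most the inverse and one further homomorphism, has a decomposition for which general asymmetric unification is in PSPACE. If the group $(A,+)$ is finitely generated, the bound improves to NP.
\item For every decomposition of $E$ or of a definitional extension of $E$, asymmetric unification with three constants is NP-hard. It is PSPACE-hard if $(A,+)$ is not finitely generated, and undecidable if $\dim A \ge 2$.
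\end{enumerate}
\end{theorem}

The ring $\ZZ[h]$ is a domain of dimension two, so its proper quotients have dimension at most one. This gives:

\begin{corollary}
No decomposition of a definitional extension of $AGh$ has decidable asymmetric unification. Every strictly stronger nontrivial theory over $\{+,0,-,h\}$ has a definitional extension with a decomposition for which the general problem is in PSPACE.
\end{corollary}

We next describe the normal forms of an arbitrary decomposition $R$. Let
\[
\NF = \{ p \in \NN[H] \mid p \cdot x \text{ is irreducible} \}.
\]

\begin{lemma}\label{lem:nf}
\begin{enumerate}[(a)]
\item $\NF$ contains $0$ and $1$, and has exactly one representative of each element of $A$.
\item A term without free function symbols is irreducible if and only if it is $0$, or it does not contain $0$ and all its coefficients are in $\NF$.
\item If $q \in \NF$ and $mp \le q$ for a monomial $m$, then $p \in \NF$.
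\item There is a finite set $\Phi \subseteq \NN[H] \setminus \NF$ such that every $q \notin \NF$ satisfies $mp \le q$ for some $p \in \Phi$ and some monomial $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Irreducibility passes to subterms and from an instance of a term to the term. It is preserved by renaming variables and free constants. The normal form of $0$ contains no variable or free constant, since renaming would give a second normal form. So it contains $0$, and $0$ is irreducible. The terms $h(0)$ and $s+0$ are $E$-equal, but not $ACh$-equal, to one of their subterms, so they are reducible. Hence no irreducible term other than $0$ contains $0$. Passing to subsums gives the ``only if'' part of~(b). It also gives~(c), because $mp \cdot x$ is an instance of $p \cdot x$.

The coefficient of $x$ in the normal form of $p \cdot x$ is a representative of $p$ in $\NF$. It is unique by Definition~\ref{def:decomp}. As $A \ne 0$, the set $\NF$ has a nonzero element, so $1 \in \NF$ by~(c). This proves~(a). If a term without $0$ has all coefficients in $\NF$, then by~(a) its normal form has the same coefficients. This completes~(b).

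For~(d), take each left-hand side $l$ of $R$ that does not contain $0$. By~(b), some variable $y$ has a coefficient $p \notin \NF$ in $l$. Put this $p$ into $\Phi$. If $q \cdot x$ is reducible, it is $ACh$-equal to $C[l\sigma]$ for a context $C$ and such an $l$. Here $y\sigma$ is $ACh$-equal to $s \cdot x$ with $s \ne 0$. Thus $q \ge m_0 s p$, where $m_0$ is the product of the unary symbols above the hole of $C$. \qed
\end{proof}

\begin{definition}
A \emph{constraint system} has unknowns ranging over $\NF$. Its constraints are linear equations, possibly inhomogeneous, to be satisfied in $A$, and conditions of the forms $X+Y \in \NF$, $hX \in \NF$ with $h \in H$, and $X \ne 0$. The sum and the product in these conditions are computed in $\NN[H]$. The system is \emph{flat} if each equation has one of the forms $X=Y+Z$, $X=hY$, $X=Y$, $X=0$, $X=1$.
\end{definition}

\section{A Decision Procedure in Dimension One via Automata}\label{sec:dec}

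In this section and the next, $\dim A \le 1$. Every prime quotient of $A$ of characteristic zero is then algebraic over $\QQ$, so $A \otimes \QQ$ is a finite-dimensional vector space.

The automata of~\cite{source} use the powers of $h$ as the positions of a word. We first find an element of $A$ that can play this part. The next lemma is a Noether normalization with an added archimedean condition.

\begin{lemma}\label{lem:z}
There is $z \in A$ such that $A$ is a finitely generated $\ZZ[z]$-module and $|\varphi(z)|<1$ for every ring homomorphism $\varphi \colon A \to \CC$.
\end{lemma}

\begin{proof}
Let $\pp$ be one of the finitely many minimal primes of $A$, and let $D=A/\pp$. The intersection of the other minimal primes (taken to be $A$ if there are none) maps onto a nonzero ideal $\mathfrak a$ of $D$. We first find $z_\pp \in \mathfrak a$ such that $D$ is integral over $\ZZ[z_\pp]$ and $|\varphi(z_\pp)|<1$ for all $\varphi \colon D \to \CC$.

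If $D$ is finite, take $z_\pp=0$. Otherwise its fraction field $F$ is a global field. Let $S$ be the finite set of non-archimedean places $v$ such that $|a|_v>1$ for some $a \in D$. The integral closure of a subring of $F$ is the intersection of the valuation rings containing it~\cite[Cor.~5.22]{am}. So the integral closure $O$ of $D$ consists of the elements with $|a|_w \le 1$ at all non-archimedean $w \notin S$. Since $O$ is a finitely generated $D$-module, there is $\gamma \ne 0$ with $\gamma O \subseteq \mathfrak a$.

We use the following approximation theorem~\cite[\S\S14--15]{cassels}. Given a place $v$ and reals $\delta_w>0$ for $w \ne v$, almost all equal to $1$, there is a nonzero $\beta \in F$ with $|\beta|_w \le \delta_w$ for all $w \ne v$. For $v \in S$, put $\delta_w=\min(1,|\gamma|_w)$ at the non-archimedean places and $\delta_w=1/(|S|+1)$ at the archimedean ones, where we use the ordinary absolute value. If all $\delta_w$ are $1$, lower one of them. The resulting element $\beta_v$ lies in $\gamma O \subseteq \mathfrak a$, and $|\beta_v|_v>1$ by the product formula.

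Let $z_\pp=\sum_{v \in S}\beta_v$. Then $|z_\pp|_v>1$ for all $v \in S$. So every valuation ring of $F$ that contains $z_\pp$ contains $D$, and $D$ is integral over $\ZZ[z_\pp]$. A homomorphism $D \to \CC$ exists only if $F$ is a number field, and then it comes from an archimedean place. At these places $z_\pp$ has absolute value less than $1$.

Now lift each $z_\pp$ to the intersection of the other minimal primes, and let $z$ be the sum of the lifts. Then $z$ maps to $z_\pp$ in $A/\pp$. Every $\varphi \colon A \to \CC$ factors through some $A/\pp$, so $|\varphi(z)|<1$. Each $a \in A$ is a root of a monic polynomial over $\ZZ[z]$ modulo each minimal prime. The product of these polynomials has a nilpotent value at $a$, so a power of it vanishes at $a$. Thus the finitely generated ring $A$ is integral over $\ZZ[z]$, and hence a finitely generated module. \qed
\end{proof}

\paragraph{The decomposition.}
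After a definitional extension, we may assume that $H$ contains two distinct symbols $\mu$ and $z$ that denote $-1$ and the element of Lemma~\ref{lem:z}. Let $H_0=H \setminus \{\mu,z\}$, and let $I$ be the kernel of the surjection $\ZZ[H_0,z] \to A$. Order the monomials over $H$ lexicographically, with $\mu$ the least symbol and $z$ the next.

For a monomial $m$ without $\mu$, let $c(m)$ be the least positive leading coefficient of an element of $I$ with leading monomial $m$. Put $c(m)=0$ if there is no such element. All these leading coefficients are multiples of $c(m)$, and $c(m')$ divides $c(m)$ whenever $m$ divides $m'$. Call an integer $n$ \emph{admissible at $m$} if $c(m)=0$ or $0 \le n<c(m)$.

For $r \in \ZZ[H_0,z]$, let $\widehat r \in \NN[H]$ be obtained by replacing each negative term $-nm$ by $n\mu m$. We call the coefficients of $r$ the \emph{digits} of $\widehat r$. A Gr\"obner basis of $I$ in the sense of Kandri-Rody and Kapur~\cite{krk} gives the following. The rules and the proof are in Appendix~\ref{app:conv}.

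\begin{lemma}\label{lem:conv}
There is a decomposition for which $\NF$ consists of the polynomials $\widehat r$ all of whose digits are admissible. It remains convergent with free function symbols. A term is then irreducible if and only if it is $0$ or a sum $\sum_\alpha p_\alpha \cdot \alpha$ over distinct atoms with irreducible arguments, with all $p_\alpha \in \NF \setminus \{0\}$.
\end{lemma}

\begin{example}\label{ex:z}
For $ACUNh$ we can take $z=h$, and the irreducible terms are those of the system $R_2$ in~\cite{source}. Now add $h(x)+h(x) \approx x+x+x$ to $AGh$, so that $A=\ZZ[1/2]$ and $h=3/2$. The ring is generated by $h$, but a carry is multiplied by $3/2$ each time it moves to the next lower power of $h$. Lemma~\ref{lem:z} is satisfied by $z=h-1=1/2$. A normal form is then an integer followed by a finite binary fraction.
\end{example}

Each $h \in H_0$ is integral over $\ZZ[z]$, so $c(h^e)=1$ for some $e$. Hence the set $B_0$ of monomials $b$ over $H_0$ with $c(b) \ne 1$ is finite. Every $X \in \NF$ can therefore be written in $A$ as
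\[
X=\sum_{n \ge 0} X_n z^n, \qquad X_n=\sum_{b \in B_0} X_{b,n}\, b,
\]
where $X_{b,n}$ is the digit at $bz^n$. We call the tuple $(X_{b,n})_{b \in B_0}$ the $n$-th \emph{column} of $X$.

Since $A \otimes \QQ$ has finite dimension, $z$ is a root in $A$ of a nonzero integer polynomial. So $c(z^n)>0$ for large $n$. As $c(bz^{n+1})$ divides $c(bz^n)$, there is $d \ge 1$ such that
\begin{equation}\label{eq:stable}
c(bz^n)=c(bz^d)>0 \quad \text{for all } n \ge d \text{ and all monomials } b \text{ over } H_0 .
\end{equation}
Thus the first $d$ columns are vectors of integers, and the remaining ones form a word over a fixed finite alphabet. We now show that only finitely many carries can occur along this word. Bounded carries are a classical tool for numeration systems~\cite{frougny}. Here both properties of $z$ are used.

\begin{lemma}\label{lem:carry}
Let $\Lambda$ be a finitely generated subgroup of $(A,+)$, and let $C \subseteq \Lambda$ be finite. There is a finite set $K \subseteq A$ with the following property. Suppose that $\sum_{n \ge 0} e_n z^n=0$, where all $e_n \in \Lambda$, almost all $e_n$ are zero, and $e_n \in C$ for $n \ge d$. Then
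\[
t_n=\sum_{j \ge n} e_j z^{j-n} \in K \qquad \text{for all } n \ge d .
\]
\end{lemma}

\begin{proof}
Enlarge $\Lambda$ so that it generates $A$ as a $\ZZ[z]$-module. Put $\Lambda_r=\sum_{j<r}\Lambda z^j$, so that $A=\bigcup_r \Lambda_r$. For $r \ge 1$, multiplication by $z$ maps $\Lambda_r/\Lambda_{r-1}$ onto $\Lambda_{r+1}/\Lambda_r$. Ascending chains of subgroups of $\Lambda$ stabilize, so there is $r_0 \ge 0$ such that this map is bijective for all $r>r_0$.

If $t \in \Lambda_r \setminus \Lambda_{r-1}$ with $r>r_0$, then $z^n t \notin \Lambda_{r+n-1}$, and so $z^n t \notin \Lambda_n$. But $z^n t_n=-\sum_{j<n}e_jz^j \in \Lambda_n$. Hence all $t_n$ lie in the finitely generated group $\Lambda_{r_0}$.

The eigenvalues of multiplication by $z$ on the finite-dimensional algebra $A \otimes \CC$ are the numbers $\varphi(z)$. They have absolute value less than $1$, so $\sum_j \|z^j\|$ converges in any operator norm. Hence for $n \ge d$ the image of $t_n$ in $A \otimes \CC$ lies in a bounded set that depends only on $C$. The image of $\Lambda_{r_0}$ is a finitely generated subgroup of $A \otimes \QQ$, so it is discrete. The kernel of $\Lambda_{r_0} \to A \otimes \CC$ is its torsion subgroup, which is finite. So only finitely many elements of $\Lambda_{r_0}$ map into the bounded set. \qed
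\end{proof}

\paragraph{Problems with one constant.}
The coefficients of a single constant are governed by a flat constraint system. We treat its constraints in turn.

Each equation has the form $\sum_n e_nz^n=0$, where $e_n$ is computed from the $n$-th columns. For $X=Y+Z$ we take $e_n=X_n-Y_n-Z_n$, and for $X=hY$ we take $e_n=X_n-hY_n$. The other cases are similar, and the constant $1$ contributes only to $e_0$. By~\eqref{eq:stable}, one choice of $\Lambda$ and $C$ serves for all flat equations. Let $K$ be given by Lemma~\ref{lem:carry}. The equation holds if and only if there are $t_d,t_{d+1},\ldots \in K$, almost all zero, with
\begin{align}
\textstyle\sum_{n<d} e_nz^n+z^dt_d &=0, \label{eq:low}\\
t_n &= e_n+zt_{n+1} \qquad (n \ge d). \label{eq:high}
\end{align}
For given $t_d$, equation~\eqref{eq:low} takes place in a fixed finitely generated Abelian group. It is therefore a system of linear equations and congruences in the digits of the first $d$ columns. Equation~\eqref{eq:high} is the transition relation of a fixed finite automaton with state set $K$.

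The irreducibility conditions are checked one digit at a time.
\begin{itemize}
\item $X+Y \in \NF$ holds if and only if, at each $m$, the two digits do not have opposite signs and their sum is admissible at $m$.
\item For $h \ne \mu$, $hX \in \NF$ holds if and only if the digit at each $m$ is admissible at $hm$.
\item $\mu X \in \NF$ holds if and only if all digits are nonnegative, and those at monomials $m$ with $c(m)>0$ are zero.
\end{itemize}
We call these, together with the admissibility of the digits of all unknowns, the \emph{column conditions}. Zero columns satisfy them. By~\eqref{eq:stable} they are the same for all $n \ge d$. This leads to Algorithm~\ref{alg:one}.

\begin{algorithm}
\caption{Nondeterministic procedure for a flat constraint system}\label{alg:one}
\begin{algorithmic}[1]
\STATE For each equation, guess a carry $t_d \in K$.
\STATE For each condition $X \ne 0$, guess whether it is witnessed in the first $d$ columns or in a later one.
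\STATE Check that the first $d$ columns can be chosen to satisfy~\eqref{eq:low} and the column conditions, and to contain the witnesses assigned to them.
\WHILE{some carry is nonzero or some witness is missing}
\STATE Guess the next column of each unknown and the next carry of each equation. Check~\eqref{eq:high} and the column conditions, and record any witnesses.
\ENDWHILE
\STATE Accept.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
For the decomposition of Lemma~\ref{lem:conv}, solvability of flat constraint systems is in PSPACE. If $(A,+)$ is finitely generated, we can take $z=0$, and solvability is then in NP.
\end{theorem}

\begin{proof}
An accepting run, continued with zero columns and zero carries, gives a solution. Conversely, the columns and carries of a solution give an accepting run by Lemma~\ref{lem:carry}. Step~3 tests an existential Presburger formula of polynomial size, which is in NP. The loop stores a bounded amount of information for each unknown and each constraint. Savitch's theorem gives the first claim.

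If $(A,+)$ is finitely generated, then $z=0$ satisfies Lemma~\ref{lem:z}, and $c(z)=1$. We can take $d=1$. All later columns and all carries are then zero, so the loop is not needed. \qed
\end{proof}

\section{Combining the Procedure with the Free Theory}\label{sec:free}

We now allow several constants and free function symbols. As in~\cite{bs,comb,source}, we guess which free-rooted subterms become equal and how they are nested. Constants are treated as free symbols without arguments.

\begin{theorem}\label{thm:upper}
For the decomposition of Lemma~\ref{lem:conv}, general asymmetric unification reduces in nondeterministic polynomial time to the solvability of polynomially many flat constraint systems.
\end{theorem}

\begin{proof}
It suffices to consider normalized substitutions. Introduce an unknown for every subterm of the problem, standing for the normal form of its instance. The problem becomes a set of equations modulo $E$ of the forms $X=Y+Z$, $X=h(Y)$, $X=Y$, $X=0$ and $X=f(Y_1,\dots,Y_k)$ with $f$ free. Mark the equations that define subterms of right-hand sides. By induction on these subterms and Lemma~\ref{lem:conv}, the right-hand sides stay irreducible exactly when the following hold, where $Y^\alpha$ is the coefficient of the atom $\alpha$ in $Y$.
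\begin{itemize}
\item For each marked $X=Y+Z$: $Y \ne 0$, $Z \ne 0$, and $Y^\alpha+Z^\alpha \in \NF$ for all $\alpha$.
\item For each marked $X=h(Y)$: $Y \ne 0$, and $hY^\alpha \in \NF$ for all $\alpha$.
\end{itemize}

Guess a partition of the equations with free symbols into ordered classes $c_1,\dots,c_s$, each using a single symbol. Regard the $c_i$ as new atoms. Replace each equation $X=f(Y_1,\dots,Y_k)$ in $c_i$ by $X=c_i$, and require the coefficient of $c_j$ in each $Y_l$ to be zero for all $j \ge i$. Equate corresponding arguments within a class. For any two classes with the same symbol, guess an argument position and require the two arguments $Y,Y'$ there to differ. This is expressed by $Y=Y'+W$ and $W \ne 0$, with $W$ new.

Let $n$ be the number of conditions $Y \ne 0$, and take $n$ fresh variables as further atoms. For each such condition, guess one of the $s+n$ atoms $\alpha$ and require $Y^\alpha \ne 0$. Taking coefficients splits what remains into $s+n$ independent flat constraint systems.

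Suppose that the problem has a unifier. Partition the equations with free symbols by their values, and order the classes by the nesting depth of free symbols in these values. Choose a witness atom for each condition $Y \ne 0$. Rename the witnesses that are not among the $c_i$ to fresh variables, and discard the coefficients of all other atoms. This solves the systems.

Conversely, suppose that the systems are solved. For $i=1,\dots,s$ in turn, replace $c_i$ by its symbol applied to the values of its arguments. These values involve only fresh variables and $c_1,\dots,c_{i-1}$. By induction, the earlier atoms have been replaced by distinct irreducible atoms. So the arguments are irreducible, and those required to differ still differ. Hence $c_i$ also becomes a new irreducible atom. The replacement therefore preserves all equations and conditions, and it yields an asymmetric unifier. \qed
\end{proof}

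Theorems~\ref{thm:one} and~\ref{thm:upper} prove the first part of Theorem~\ref{thm:main}.

\section{Lower Bounds for Every Decomposition}\label{sec:lower}

From now on $E$ is any module theory and $R$ is any decomposition of it. This covers definitional extensions, since they have the same ring. We know nothing about the rules beyond Lemma~\ref{lem:nf}. In particular, they need not come from a Gr\"obner basis, and their left-hand sides may contain several monomials.

Let $B$ be the set of monomials in $\NF$. By Lemma~\ref{lem:nf}, $B$ is closed under divisors and generates $(A,+)$. Let $H_\infty$ be the set of $h \in H$ all of whose powers lie in $B$.

\begin{lemma}\label{lem:reduce}
Consider constraint systems without conditions $X \ne 0$, in which $hX \in \NF$ occurs only for $h \in H_\infty$. Their solvability reduces in polynomial time to asymmetric unification with three constants $a,b,c$.
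\end{lemma}

\begin{proof}
Write each linear equation as $s=t$ with coefficients in $\NN[H]$, reading a constant term $p$ as $p \cdot a$. Translate the constraints as follows, with fresh $W,X',Y'$ each time:
\begin{align*}
s=t: &\qquad s \aeq W, \quad t \aeq W;\\
X+Y \in \NF: &\qquad X+b \aeq X', \quad Y+c \aeq Y', \quad W \aeq X'+Y';\\
hX \in \NF: &\qquad X+b \aeq X', \quad W \aeq h(X').
\end{align*}
Given a unifier $\sigma$, assign to $X$ the coefficient of $a$ in the normal form of $X\sigma$. This is also the coefficient of $a$ in $X'\sigma$, so the constraints hold by Lemma~\ref{lem:nf}(b).

Conversely, if $X$ has the value $p$ in a solution, map $X$ to $p \cdot a$. Map the fresh variables to the normal forms that their equations prescribe. The instances of the right-hand sides are irreducible by Lemma~\ref{lem:nf}(b), because $1,h \in \NF$. \qed
\end{proof}

Let $P$ and $Q$ be expressions $p_0+\sum_i p_iX_i$ with all $p_i \in \NN[H_\infty]$. The \emph{exact equation} $P \doteq Q$ says that $P$ and $Q$ have the same value in $\NN[H]$, and that this value is in $\NF$.

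Exact equations can be expressed by the systems of Lemma~\ref{lem:reduce}. Build each side from the unknowns and $0,1$ by steps $V=X+Y$ with $X+Y \in \NF$, and $V=hX$ with $hX \in \NF$. Then equate the two results. By Lemma~\ref{lem:nf}(a), all these equations hold in $\NN[H]$, and not only in $A$. By Lemma~\ref{lem:nf}(c), the intermediate values are in $\NF$ whenever the final value is. We write $P \preceq Q$ for $P+W \doteq Q$ with $W$ fresh.

To satisfy exact equations we need a supply of normal forms. Let $L \ge 1$ be any integer greater than the degrees of all polynomials in $\Phi$.

\begin{lemma}\label{lem:sparse}
Let $q$ be a sum of distinct monomials of $B$ in which all exponents are multiples of $L$. Then $q \in \NF$.
\end{lemma}

\begin{proof}
Otherwise $mp \le q$ for some $p \in \Phi$ and some monomial $m$. The exponent vectors of $p$ are congruent modulo $L$ and have entries less than $L$, so they are equal. The coefficients of $q$ are at most $1$, so $p$ is a monomial. It divides an element of $B$, which contradicts $p \notin \NF$. \qed
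\end{proof}

In the solutions exhibited below, both sides of every exact equation are sums of this kind. The equation in part~(a) of the next lemma follows Narendran~\cite{narendran}.

\begin{lemma}\label{lem:gadgets}
Let $h \in H_\infty$ and $u=h^L$. The following properties are defined by systems of exact equations of polynomial size, with auxiliary unknowns.
\begin{enumerate}[(a)]
\item $M=u^n$ for some $n \ge 0$.
\item $X$ is a sum of distinct powers of $u$.
\item For a given finite automaton, with an unknown $T_\delta$ for each transition $\delta$: there is an accepting path $\delta_0 \cdots \delta_{n-1}$ such that $T_\delta=\sum_{i \colon \delta_i=\delta}u^i$ for all $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~(a), use $C+M \doteq 1+uC$. Setting all indeterminates to $1$ shows that $M$ is a monomial. Since $u-1$ divides $M-1$ in $\ZZ[H]$, we have $M=u^n$ for some $n$, and then $C=1+u+\dots+u^{n-1}$. These values are a solution for every $n$, by Lemma~\ref{lem:sparse}.

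For~(b), use $X \preceq C$ and $C \preceq 1+uC$. Iterating the second inequality shows that $C$ is a sum of distinct powers of $u$. Conversely, take $C=1+u+\dots+u^n$ with $n$ large.

For~(c), introduce an unknown $F_q$ for each final state $q$, and put $F_q=0$ for the other states. For each state $q$ use
\[
[q \text{ is the initial state}] + u\sum_{\delta \text{ enters } q}T_\delta \;\doteq\; \sum_{\delta \text{ leaves } q}T_\delta+F_q ,
\]
where the bracket is $1$ or $0$. Every accepting path gives a solution. Conversely, add the equations for all $q$. The argument for~(a) gives $\sum_q F_q=u^n$ and $\sum_\delta T_\delta=1+u+\dots+u^{n-1}$. So each $i<n$ determines one transition $\delta_i$. The coefficients of $1,u,\dots,u^n$ in the equations say that these transitions form an accepting path. \qed
\end{proof}

\begin{theorem}\label{thm:hard}
Asymmetric unification with three constants is NP-hard. It is PSPACE-hard if $(A,+)$ is not finitely generated.
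\end{theorem}

\begin{proof}
The reduction from 3-colorability given for xor in~\cite{rgn} applies. For each edge $e=\{v,w\}$ take $a+b+c \aeq X_v+X_w+Z_e$. The term $a+b+c$ is irreducible, so the instance of the right-hand side must be $ACh$-equal to it. Thus the three variables receive the three constants in some order.

If $(A,+)$ is not finitely generated, then $B$ is infinite, and so $H_\infty \ne \emptyset$. Given finite automata over a common alphabet, apply Lemma~\ref{lem:gadgets}(c) to each. For each letter $\ell$ take one unknown $W_\ell$. In every automaton, require the sum of the $T_\delta$ with label $\ell$ to be exactly $W_\ell$. The system is solvable if and only if the automata accept a common word. This problem is PSPACE-complete~\cite{kozen}. \qed
\end{proof}

With Example~\ref{ex:z}, this shows in particular that the problem solved in~\cite{source} is PSPACE-complete. We turn to dimension two and more.

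\begin{lemma}\label{lem:cases}
If $\dim A \ge 2$, then one of the following holds.
\begin{enumerate}[(i)]
\item There are distinct $g,h \in H$ with $g^ih^j \in B$ for all $i,j$.
\item There are $h \in H_\infty$ and a prime $\pp$ such that $A/\pp$ has characteristic zero and the image of $h$ is transcendental over $\QQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (i) fails. Choose $e \ge 1$ such that $g^eh^e \notin B$ for all $g \ne h$, and $h^e \notin B$ for all $h \notin H_\infty$. Let $B_1$ be the finite set of monomials with all exponents below $e$. Then $(A,+)$ is generated by
\begin{equation}\label{eq:rays}
B_1 \cup \{ bh^n \mid b \in B_1,\ h \in H_\infty,\ n \ge 0 \}.
\end{equation}
Choose a prime $\pp$ such that $D=A/\pp$ has dimension at least two.

Assume that $D$ has characteristic $p>0$. Let $\mm$ be a maximal ideal of $D$ of height at least two, and let $q=|D/\mm|$. For each $h$ we have $(h^q-h)^n \in \mm^n$. So the powers of $h$ span a subspace of $D/\mm^n$ of dimension at most $qn$ over $\FF_p$. By~\eqref{eq:rays}, the length of $D/\mm^n$ is $O(n)$. But for large $n$ this length is a polynomial in $n$ whose degree is the height of $\mm$~\cite[Thm.~11.14]{am}. This is a contradiction.

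So $D$ has characteristic zero and positive transcendence degree. If all $h \in H_\infty$ were algebraic in $D$, then~\eqref{eq:rays} would make $D \otimes \QQ$ finite-dimensional. Hence (ii) holds. \qed
\end{proof}

\begin{theorem}\label{thm:undec}
If $\dim A \ge 2$, then asymmetric unification with three constants is undecidable.
\end{theorem}

\begin{proof}
We treat the two cases of Lemma~\ref{lem:cases}.

\emph{Case (i).} We reduce from the finite tiling problem, which is undecidable~\cite{kari}. An instance is a finite set of Wang tiles, including a blank tile with four white sides. The question is whether some tiling of the plane has a finite, nonzero number of non-blank tiles.

Put $u=g^L$ and $v=h^L$, and identify the position $(i,j) \in \NN^2$ with $u^iv^j$. Take an unknown $T_\tau$ for each non-blank tile $\tau$, and let $T$ abbreviate $\sum_\tau T_\tau$. Require
\begin{gather}
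T \preceq G, \qquad G \preceq C+uG, \qquad C \preceq 1+vC, \label{eq:grid}\\
M \preceq T, \qquad P+Q+M \doteq 1+uP+vQ, \label{eq:nonempty}
\end{gather}
and, for each color $\kappa$ other than white,
\begin{equation}\label{eq:match}
u\sum_{\mathrm{east}(\tau)=\kappa}T_\tau \doteq \sum_{\mathrm{west}(\tau)=\kappa}T_\tau, \qquad
v\sum_{\mathrm{north}(\tau)=\kappa}T_\tau \doteq \sum_{\mathrm{south}(\tau)=\kappa}T_\tau .
\end{equation}

Consider a solution. Iterating~\eqref{eq:grid} shows that $T$ is a sum of distinct monomials $u^iv^j$. So the $T_\tau$ place at most one tile at each position. By~\eqref{eq:nonempty} the coefficients of $M$ add up to $1$, so some tile is placed. By~\eqref{eq:match} every non-white side meets a side of the same color. Filling the rest of the plane with blank tiles gives a tiling.

Conversely, translate a tiling so that its non-blank tiles lie in $\NN^2$. Let $G$ be a rectangle at the origin that contains them, and let $C$ be its first column. Let $M$ be a non-blank position, and take a monotone lattice path from the origin to $M$. Let $P$ and $Q$ be the starting points of its horizontal and vertical steps. All constraints hold by Lemma~\ref{lem:sparse}.

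\emph{Case (ii).} We reduce from Hilbert's tenth problem~\cite{mat}. The domain $D=A/\pp$ is finitely generated over its polynomial subring $\ZZ[h]$. By~\cite[Prop.~5.23]{am}, there is a nonzero $f \in \ZZ[h]$ such that every homomorphism $\ZZ[h] \to \CC$ that does not annihilate $f$ extends to $D$. So there is $\varphi \colon D \to \CC$ for which $\varphi(h)$ is a root of unity. Choose $L$ to be a multiple of its order, and put
\[
u=h^L, \qquad \varepsilon=u-1, \qquad J=\pp+\varepsilon^3A .
\]
Then $\varphi(\varepsilon)=0$, and $\varepsilon \ne 0$ in $D$.

Suppose that $n_0+n_1\varepsilon+n_2\varepsilon^2 \in J$ for integers $n_0,n_1,n_2$. Applying $\varphi$ gives $n_0=0$. Cancelling $\varepsilon$ in $D$ and repeating gives $n_1=n_2=0$. Also,
\[
u^n \equiv 1+n\varepsilon+\tbinom n2\varepsilon^2 \pmod J .
\]
The ideal $J$ is finitely generated, so membership in $J$ is a linear equation with auxiliary unknowns.

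We represent a natural number $n$ by an unknown with value $u^n$, using Lemma~\ref{lem:gadgets}(a). As in Dong's treatment of Laurent polynomials~\cite{dong}, the expansion to second order yields addition and squaring:
\begin{align*}
u^n-u \in J &\iff n=1,\\
\varepsilon(u^k+u^l-u^n-1) \in J &\iff k+l=n,\\
u^k-2u^n+1-\varepsilon(u^l-1) \in J &\iff k=2n \text{ and } l=n^2 .
\end{align*}
For the last line, the expression is congruent to $(k-2n)\varepsilon+\bigl(\binom k2-2\binom n2-l\bigr)\varepsilon^2$, and $\binom{2n}2-2\binom n2=n^2$. Products are obtained from $(k+l)^2=k^2+l^2+2kl$. So every Diophantine equation over $\NN$ translates into a constraint system, and Lemma~\ref{lem:reduce} applies. \qed
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:undec} prove the second part of Theorem~\ref{thm:main}.

\begin{remark}
The question about $AGh$ in~\cite{source} can also be read with the laws of the inverse placed in $R$. Case~(ii) still applies if $R$ is convergent and the sums $a+h(a)+\dots+h^n(a)$ are irreducible. These sums are irreducible under the usual group rules, whose left-hand sides all contain $0$ or the inverse. The inverse is now free modulo the axioms. So the equations $C+M \aeq a+h(C)$ and $a+h(C) \aeq C+M$ allow exactly the values $M=h^n(a)$ with $n \ge 1$. Take $\pp=0$ and $u=h$, and encode Diophantine equations over the positive integers.
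\end{remark}

Finally, we show that the definitional extension in Theorem~\ref{thm:main} is needed. The proof uses the doubling function, which Robinson~\cite{robinson} showed to make the monadic theory of one successor undecidable.

\begin{theorem}\label{thm:needed}
Let $E$ be the theory of xor with two commuting homomorphisms $g,h$ whose ring is
\[
A=\FF_2[g,h]\big/\bigl(gh(g+h)(g^2+h)\bigr).
\]
Then $\dim A=1$, but asymmetric unification with three constants is undecidable for every decomposition of $E$ over the signature $\{+,0,g,h\}$.
\end{theorem}

\begin{proof}
The ring is that of a plane curve, so it has dimension one. The set $B$ spans both $A/(h)=\FF_2[g]$ and $A/(g)=\FF_2[h]$. Hence $g,h \in H_\infty$. Put $u=g^L$ and $v=h^L$.

For $X=\sum_{i \in S}u^i$, let $X^{(2)}=\sum_{i \in S}u^{2i}$. The relation $X'=X^{(2)}$ is definable as follows. By Lemma~\ref{lem:gadgets}(b), require $X$ and $X'$ to be sums of distinct powers of $u$, and $Y$ to be a sum of distinct powers of $v$. Then require
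\[
X-Y \in (g+h)A, \qquad X'-Y \in (g^2+h)A .
\]
The quotient by either ideal is $\FF_2[g]$. The element $v$ maps to $u$ in the first quotient and to $u^2$ in the second. So the constraints say that $Y=\sum_{i \in S}v^i$ and $X'=X^{(2)}$.

Consider a finite automaton with a queue. Each step removes one letter and appends at most two. Such machines simulate Turing machines, so it is undecidable whether one of them, started with a single letter $\ell_0$, reaches a final state with an empty queue. Pad every appended word to length two with a new letter $\Box$. Give each state a loop that removes $\Box$ and appends $\Box\Box$. Now step $n$ reads cell $n$ of the queue and writes cells $2n+1$ and $2n+2$.

Apply Lemma~\ref{lem:gadgets}(c) to the transition graph. For each letter $\ell \ne \Box$ add
\[
\sum_{\delta \text{ reads } \ell}T_\delta \;\doteq\; [\ell=\ell_0]
+u\sum_{\delta \text{ writes } \ell \text{ first}}T_\delta^{(2)}
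+u^2\sum_{\delta \text{ writes } \ell \text{ second}}T_\delta^{(2)} .
\]
These equations say that step $n$ exists and reads $\ell$ if and only if $\ell$ was placed in cell $n$. So a solution describes a correct run to a final state, after which the queue contains only $\Box$. Conversely, every such run gives a solution by Lemma~\ref{lem:sparse}. \qed
\end{proof}

This theory does have decompositions over its own signature, for instance the one given by the xor rules and the defining polynomial oriented by a monomial order. By Theorem~\ref{thm:main}, naming one more homomorphism allows a decomposition whose problem is PSPACE-complete.

\section{Conclusion}\label{sec:concl}

We have determined which theories of Abelian groups with commuting homomorphisms can be decomposed over $ACh$, with finitely many rules and auxiliary homomorphisms, so that asymmetric unification is decidable. They are the theories of Krull dimension at most one. In each of these cases the automata approach of~\cite{source}, with a suitable successor and integer arithmetic on the first columns, matches the lower bound that holds for all decompositions. For $AGh$, and for xor with two commuting homomorphisms, no choice of rules over $ACh$ can succeed.

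Several questions remain. We have classified theories, and not the individual decompositions of a theory of dimension one. Theorem~\ref{thm:needed} shows that these can be undecidable. For the second theory of Example~\ref{ex:z} we do not know whether the rule $h(x)+h(x) \to x+x+x$, used without $z$, leads to a decidable problem. Our procedure decides solvability, and it would be useful to turn it into a generator of complete sets of unifiers. Finally, the lower bounds use the fact that distributivity is an axiom, so they make no claim about decompositions with $\Delta=AC$.

\appendix

\section{Proof of Convergence}\label{app:conv}

We prove Lemma~\ref{lem:conv}, using the notation of Section~\ref{sec:dec}.

\paragraph{The rules.}
Apply Dickson's lemma to the pairs $(m,c(m))$ with $c(m)>0$. It gives a finite set $G$ of monomials such that every $m$ with $c(m)>0$ has a divisor $m_0 \in G$ with $0<c(m_0) \le c(m)$. Since $c(m)$ divides $c(m_0)$, the two numbers are equal.

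For $m \in G$, choose $r_m \in \ZZ[H_0,z]$ with $c(m)m-r_m \in I$ and all monomials of $r_m$ smaller than $m$. Consider the following pairs $(p,q)$ of polynomials in $\NN[H]$, where $m$ ranges over $G$:
\[
(\mu^2,\ 1), \qquad (1+\mu,\ 0), \qquad \bigl(c(m)m,\ \widehat{r_m}\bigr), \qquad \bigl(\mu m,\ (c(m)-1)m+\widehat{-r_m}\bigr).
\]
In each pair $p=q$ holds in $A$. Let $R$ contain, for each pair, the rules
\[
p \cdot x \to q \cdot x, \qquad p \cdot x+y \to q \cdot x+y,
\]
together with $x+0 \to x$ and $h(0) \to 0$ for all $h \in H$. All these rules are valid in $E$. No $p$ is the polynomial $1$, because $A \ne 0$.

\begin{lemma}
$\to_{R/ACh}$ terminates, also on terms with free function symbols.
\end{lemma}

\begin{proof}
In each pair, every monomial of $q$ is smaller than the largest monomial of $p$. Only finitely many monomials occur. So there are integers $\xi_h \ge 2$ for $h \in H$, growing fast enough along the order on $H$, such that $p(\xi)>q(\xi)$ for all pairs. Also $p(\xi) \ge 2$.

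Interpret $+$ as addition, $h$ as multiplication by $\xi_h$, variables and $0$ as $1$, and each free symbol as one plus the sum of its arguments. Every term receives a positive integer. The interpretation is invariant under $ACh$ and strictly monotone, and it decreases on every instance of a rule. \qed
\end{proof}

Let $\NF'$ be the set of all $\widehat r$ whose digits are admissible.

\begin{lemma}\label{lem:digits}
A polynomial $s \in \NN[H]$ lies in $\NF'$ if and only if there are no pair $(p,q)$ and monomial $m'$ with $m'p \le s$. Distinct elements of $\NF'$ are distinct in $A$.
\end{lemma}

\begin{proof}
The polynomials that avoid $\mu^2$ and $1+\mu$ are exactly those of the form $\widehat r$. Such a polynomial avoids all $\mu m$ with $m \in G$ if and only if it has no negative digit at a monomial where $c$ is positive. By the choice of $G$, it then avoids all $c(m)m$ with $m \in G$ if and only if its digit at each such monomial is less than the value of $c$ there. This proves the first claim.

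Suppose that $r \ne r'$ have admissible digits and $r-r' \in I$. Let $m$ be the leading monomial of $r-r'$. Then $c(m)>0$, and $c(m)$ divides the nonzero difference of the two digits at $m$. Both digits lie in $\{0,\dots,c(m)-1\}$, so this is impossible. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:conv}]
Call a term \emph{canonical} if, modulo $ACh$, it is $0$ or a sum $\sum_\alpha p_\alpha \cdot \alpha$ over distinct atoms with canonical arguments, with all $p_\alpha \in \NF' \setminus \{0\}$.

By Lemma~\ref{lem:digits}, no rule applies to a canonical term. Now let $t$ be a term that is not canonical. If $0$ occurs in $t$ directly below $+$ or a symbol of $H$, then one of the rules for $0$ applies. Otherwise some subterm has an atom $\alpha$ whose coefficient is at least $m'p$, for a pair $(p,q)$ and a monomial $m'$. This subterm $ACh$-matches $p \cdot x$ or $p \cdot x+y$, with $x \mapsto m' \cdot \alpha$. Hence the $\to_{R,ACh}$-irreducible terms are exactly the canonical ones, and $\NF=\NF'$.

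Two $E$-equal canonical terms are $ACh$-equal. This follows from the second claim of Lemma~\ref{lem:digits}, by induction on the nesting depth of free symbols. Since $R$ terminates, any two $E$-equal terms rewrite to $ACh$-equal canonical terms. So $R \cup ACh$ axiomatizes $E$, and $R$ is a decomposition with the stated normal forms. \qed
\end{proof}

\end{document}
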